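# Objective Gap and Cross Validation of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regularization parameter $C$ of a linear classifier is usually selected by cross validation with warm start. The validated models are inexact, may start from points that have seen the validation data, and use fewer instances than the final model. We control all three effects by one theorem for logistic regression and L2-loss SVM. On any normalized data set with a random validation fold, a vector whose objective value is within $\varepsilon$ of the optimum noticeably changes only about $(1+1/C)\varepsilon$ validation predictions. The bound holds for all vectors simultaneously, is independent of the dimension, and is tight up to a logarithmic factor. It determines how much a warm start can leak. It also implies that, for any fixed $C$ and every distribution on the unit ball, leave-one-out validation on $l$ instances estimates and optimizes scores such as the ramp loss within $\tilde O(l^{-1/2})$.

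**Keywords**

cross validation; warm start; stability; linear classification

## 1. INTRODUCTION

Logistic regression (LR) and linear SVM have a regularization parameter $C$ that is normally chosen by cross validation (CV). Chu et al. [5] made this search automatic and fast by warm-starting each optimization problem from a related one. The selected parameter is then used to train a model on all data.

For two reasons, the CV score may not describe this final model.

- The problems are solved approximately. When Chu et al. passed one solution from fold to fold, a CV accuracy of 92.21% became 98.01%, and a wrong $C$ was selected [5, Section 4.5]. Tighter solving removes this leak but gives up the benefit of warm start. Their work leaves open how tight is enough.
- Each validated model lacks some training instances. Even for leave-one-out (LOO) validation, we must show that one instance has little effect on test predictions.

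In both situations, a vector $v$ has an objective value within some $\varepsilon$ of that of the optimal solution $w$. We need to know whether $v$ and $w$ predict alike on instances that do not appear in the objective function.

The standard answer is $\|v-w\|\le\sqrt{2\varepsilon}$, which follows from strong convexity. Bounds of this type underlie the deterministic certificates for validation errors in [12, 17]. They allow every prediction to change once $\varepsilon$ is of order one, although objective values are of order $Cl$. Sridharan et al. [18] transfer objective gaps from the sample to the population, but with an additive term of order $C$. Uniform stability [2, 4] is also at best of order $C$. These two approaches therefore need $C\to0$, while the best $C$ is at least 4 for five of the six data sets in [5].

It is classical that CV is accurate if test predictions are stable [6, 8, 9, 15]; see the survey [10]. For a fixed $C$, Rad et al. [14] obtain a mean squared error of $O(1/l)$ for LOO when the feature covariance has largest eigenvalue $O(1/l)$. A constant feature or a frequent word violates such a scaling. Finer results for proportionally many features consider Gaussian data [13]. For least squares, matrix Chernoff bounds [19] relate the objective gap to test predictions, because the Hessian is a sum of independent terms. For LR and SVM, the curvature contributed by each instance depends on the fitted model, which may overfit heavily.

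This work has two main contributions. First, we prove a sharp bound on the number of validation predictions that a given objective gap can change, with no assumption on the data beyond normalization. Second, we derive guarantees for CV. To our knowledge, they include the first distribution-free and dimension-free $\tilde O(l^{-1/2})$ guarantee for LOO with these classifiers at a fixed $C$.

Section 2 states the main theorem, and Section 3 applies it to parameter selection. Section 4 gives examples showing tightness and the need for our conditions. Section 5 concludes. The longer proofs are in the supplementary materials at the end.

### 1.1 Formulations

Given instances $(y_i,x_i)\in\{-1,1\}\times R^n$, $i=1,\dots,l$, with $l\ge2$ and $\|x_i\|\le1$, let $a_i\equiv y_ix_i$. For a training set $S$, define

$$f_S(w)\equiv\frac12\|w\|^2+C\sum_{i\in S}\xi(a_i^Tw),\qquad \xi(z)\equiv\begin{cases}\log(1+e^{-z})&\text{LR,}\\ \max(0,1-z)^2&\text{L2 loss.}\end{cases}$$

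Let $w_S$ be the minimizer, and define

$$\operatorname{gap}_S(v)\equiv f_S(v)-f_S(w_S),\qquad q(z)\equiv-\xi'(z).$$

For LR, $q(z)=1/(1+e^z)$ is the probability assigned to the wrong label. For L2 loss, $q(z)=2\max(0,1-z)$.

**Definition 1** *A score $\phi:R\to[0,1]$ is $G$-regular, where $G\ge1$, if*
$$|\phi(z)-\phi(z')|\le G|q(z)-q(z')|,\quad\forall z,z'.$$

Examples are the Brier score $q^2$ for LR and the clipped loss $\min(\xi,1)$ for L2 loss. For both losses and $0<\gamma\le1/2$, the ramp loss

$$\phi_\gamma(z)\equiv\min(1,\max(0,1-z/\gamma))$$

is $(5/\gamma)$-regular, because $|q'|\ge1/5$ on $[-1/2,1/2]$. It lies between the classification error and the error at margin $\gamma$.

Unless stated otherwise, all results hold for both losses and every $G$-regular score. We write

$$\kappa\equiv1+1/C,\qquad M\equiv l(2+C),\qquad\Lambda\equiv\log M.$$

The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants.

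## 2. OBJECTIVE GAP AND PREDICTIONS ON UNSEEN DATA

### 2.1 A Random Validation Fold

In our main theorem, the data are fixed and only the split is random.

**Theorem 1** *Let $a_1,\dots,a_l$ be any vectors of norm at most one, $C>0$, and $0<\delta<1$. Choose $S$ uniformly among the subsets of $\{1,\dots,l\}$ of a given size $s\ge l/2$. With probability at least $1-\delta$, for all $v\in R^n$ and all $t\in[1/M,M]$,*

$$\#\{i\notin S:\ |q(a_i^Tv)-q(a_i^Tw_S)|\ge t\}\ \lesssim\ \log(M/\delta)\,\frac{\kappa\operatorname{gap}_S(v)}{t^2}.\tag{1}$$

The vector $v$ may depend on the validation data in any way. For $C\ge1$, the bound depends on $l$ and $C$ only through a logarithm.

Theorem 1 also covers predicted labels. If $5/M\le\gamma\le1/2$, taking $t=\gamma/5$ shows that the number of validation labels changed by $v$ is at most

$$\#\{i\notin S:|a_i^Tw_S|<\gamma\}+O\big(\log(M/\delta)\,\kappa\operatorname{gap}_S(v)/\gamma^2\big).$$

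The difficulty is that $w_S$ can memorize its training set, so it has no short description over which to take a union bound. We instead describe how $w_S$ depends on the instances that $v-w_S$ moves. If the gap is small, most such training instances lie where the loss is almost linear. Their effect can be replaced by a short description and a hinge penalty. The solution of the resulting surrogate problem does not change when instances on the flat side of the hinge are added or removed. Hence, it is unlikely that many such instances all fall in the validation fold.

### 2.2 Validation and Test Scores

**Theorem 2**

1. *On the event of Theorem 1, for all $v$,*
$$\sum_{i\notin S}\big(\phi(a_i^Tv)-\phi(a_i^Tw_S)\big)^2\lesssim G^2\Big(\kappa\Lambda\log(M/\delta)\operatorname{gap}_S(v)+\frac{l-s}{M^2}\Big).$$
2. *Let $S$ consist of $s\le l$ i.i.d. instances from any distribution on the unit ball, and let $v$ be a random vector. If $a$ is a new instance independent of $(S,v)$, then*
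$$E\big(\phi(a^Tv)-\phi(a^Tw_S)\big)^2\lesssim G^2\,\frac{1+\kappa\Lambda^2E\operatorname{gap}_S(v)}{s}.\tag{2}$$

## 3. CROSS VALIDATION FOR PARAMETER SELECTION

Split the data uniformly at random into $K\ge2$ folds $V_1,\dots,V_K$ of size $m=l/K$. Let $S_k$ be the complement of $V_k$. If a solver returns $v_1,\dots,v_K$, the reported score and the average gap are

$$\widetilde{\mathrm{CV}}\equiv\frac1l\sum_{k}\sum_{i\in V_k}\phi(a_i^Tv_k),\qquad\bar\varepsilon\equiv\frac1K\sum_k\operatorname{gap}_{S_k}(v_k).$$

We write $\mathrm{CV}$ for the score obtained with $v_k=w_{S_k}$.

### 3.1 Inexact Solutions and Warm Start across Folds

**Theorem 3**

1. *For any data set, with probability at least $1-\delta$, all $v_1,\dots,v_K$ satisfy*
$$(\widetilde{\mathrm{CV}}-\mathrm{CV})^2\lesssim G^2\Big(\kappa\Lambda\log(M/\delta)\frac{K\bar\varepsilon}{l}+\frac1{M^2}\Big).\tag{3}$$
2. *If the data are i.i.d. and each $v_k$ is computed from $S_k$ alone, then*
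$$E(\widetilde{\mathrm{CV}}-\mathrm{CV})^2\lesssim G^2\,\frac{1+\kappa\Lambda^2E\bar\varepsilon}{l}.$$

This answers the question raised by the experiment in [5]. Consider $C\ge1$ and ignore logarithms. Any solver and any initial point are safe once **the objective gap is small compared with the size of a fold**. Section 4.1 shows that this threshold is sharp. If validation data never enter the solver, the gap only needs to be small compared with $l$.

The usual stopping condition $\|\nabla f_S(v)\|\le\epsilon\|\nabla f_S(0)\|$ gives $\operatorname{gap}_S(v)\le2\epsilon^2C^2l^2$. This guarantee weakens as $C$ grows, which is consistent with the leak in [5] appearing at large $C$.

### 3.2 Accuracy of Cross Validation

From now on the data are i.i.d. Let $R(w)\equiv E_a\phi(a^Tw)$ be the test score, and let $w_{[s]}$ be the model trained on the first $s$ instances. Because $w_{[s+m]}$ approximately solves the problem with $s$ instances, we can apply (2) to it.

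**Theorem 4** *For every distribution on the unit ball and all $s,m\ge1$ with $s+m\le l$,*

$$D(s,m)\equiv E\big(\phi(a^Tw_{[s+m]})-\phi(a^Tw_{[s]})\big)^2\lesssim G^2(1+C)^{3/2}\Lambda^3\,\frac ms.$$

This stability makes CV accurate for the model that is finally returned.

**Theorem 5** *For every distribution on the unit ball,*

$$E\big(\mathrm{CV}-R(w_{[l]})\big)^2\lesssim\frac{G^2(1+C)^{3/2}\Lambda^3}{K}.$$

*In particular, LOO ($K=l$) has mean squared error $\tilde O(1/l)$ for every fixed $C$. Further, for $L\ge4$, the mean squared error of LOO averaged over $l\in\{L+1,\dots,2L\}$ is $\lesssim G^2(1+C)\log^2(L(2+C))/L$.*

Up to logarithms, LOO is thus consistent for $C\ll l^{2/3}$, and for $C\ll l$ at most sample sizes. The range covered by uniform stability is $C\ll1$.

### 3.3 The Selected Parameter

Let $w_C$ denote the model trained on all data with parameter $C$.

**Theorem 6** *Let $\hat C$ minimize the LOO score over a fixed grid of $J$ values not exceeding $C_{\max}$. With $\Lambda$ evaluated at $C_{\max}$,*

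$$E\Big[R(w_{\hat C})-\min_{C\in\mathrm{grid}}R(w_C)\Big]\lesssim G(1+C_{\max})^{3/4}\sqrt{J\Lambda^3/l}.\tag{4}$$

Indeed, the difference is at most twice the largest estimation error on the grid. The expected largest error is at most the square root of the sum of the $J$ mean squared errors in Theorem 5.

A doubling grid from $1/l$ to $C_{\max}$, like that in [5], has $J\lesssim\Lambda$. With the ramp loss, the expected test error of $w_{\hat C}$ exceeds the best test error at margin $\gamma$ on the grid by at most the bound in (4).

Values between grid points can also be controlled. For $C'\in[C,\Delta C]$, the objective function at $C$ has gradient $(1-C/C')w_{C'}$ at $w_{C'}$. Because $\|w_{C'}\|^2\le2C'l$, the gap is at most $(\Delta-1)^2Cl$. By (2), even if $C'$ depends on the training data,

$$E\big(R(w_C)-R(w_{C'})\big)^2\lesssim G^2\big(1/l+(1+C)\Lambda^2(\Delta-1)^2\big).$$

## 4. EXAMPLES

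### 4.1 Tightness

Let $a_1,\dots,a_l$ be orthonormal. Then $w_S$ has margin zero on all $m$ validation instances. For $0<t\le1/2$, consider

$$v=w_S+t\sum_{i\notin S}a_i.$$

A model that was trained on the validation fold contains a component of exactly this form. We have $\operatorname{gap}_S(v)=mt^2/2$, and all $m$ values of $q$ change by at least $t/5$. If this occurs in every fold, the CV score under $\phi_{1/2}$ drops by $2t=\sqrt{8K\bar\varepsilon/l}$. Hence, for every $C\ge1$, (1) and (3) are tight up to logarithms.

The factor $\kappa$ is needed for small $C$. Take L2 loss, $a_i=1\in R$ for all $i$, $s=l/2$, and $1/l\le C\le1$. Then $v=w_S-t$ has gap at most $Clt^2$ and changes all $l/2$ validation values of $q$ by $2t$.

### 4.2 L1-loss SVM

No analogue of Theorem 1 holds for the loss $\max(0,1-z)$. Let $C=1$ and $s=l/2$, and let half of the $a_i\in R$ be $1$ and the others $-1$. The sum $\Sigma=\sum_{i\in S}a_i$ is typically nonzero and of order $\sqrt l$, and then $w_S=\operatorname{sign}(\Sigma)$. The vector $-w_S$ has gap $2|\Sigma|$, yet it reverses all $l/2$ validation predictions at margin one. This classifier is the majority rule, a known hard case for CV [9, 11].

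### 4.3 Validation by the Logistic Loss

The LR loss itself is not a regular score, and Theorem 5 fails for it.

**Theorem 7** *Consider LR with $C=1$ and $\phi=\xi$. For every sufficiently large $l$, there is a distribution on three points of the unit disc under which LOO has mean squared error $\gtrsim1/(\sqrt l\log^2l)$.*

Thus the $O(1/l)$ bound of [14] for this score cannot be extended to all distributions, whereas for the Brier score it can, up to logarithms.

## 5. CONCLUSIONS

Several questions remain open.

- We do not know the optimal power of $C$ in Theorem 5, or the optimal dependence on $K$ when $K\ll l$.
- Our results cover classification accuracy only through a margin $\gamma$. We have not proved that LOO is uniformly consistent for the plain error rate.
- The absolute constants are not optimized, so a practical stopping condition based on (3) would need calibration.

In summary, for LR and L2-loss SVM, closeness in objective value implies closeness of predictions on unseen data, even when the model overfits. This fact gives both the tolerance needed for warm start across folds and a distribution-free guarantee for selecting $C$.

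---

# SUPPLEMENTARY MATERIALS

## I. PROOF OF THEOREM 1

Fix $t\in[1/(2M),M]$. For LR we assume $t\le1$, because otherwise the set in (1) is empty.

### I.1 Properties of the Loss Functions

Define

$$g(z,d)\equiv|q(z+d)-q(z)|,\qquad B(z,d)\equiv\xi(z+d)-\xi(z)-\xi'(z)d.$$

Both losses are convex with a 2-Lipschitz derivative, so

$$g(z,d)\le2|d|,\qquad B(z,d)\ge g(z,d)^2/4.\tag{5}$$

We use an accuracy $\eta$ and, for $|\hat d|\ge t/4$, a threshold $\theta(\hat d)$. With $x_+\equiv\max(x,0)$, they are

$$\text{LR: }\ \eta=\frac14,\quad\theta(\hat d)=\log\frac{t}{\min(1,|\hat d|)}-1-\hat d_+;\qquad\text{L2 loss: }\ \eta=\frac t{64},\quad\theta(\hat d)=-\infty.$$

**Lemma 1** *Let $|\hat d|\ge t/4$, $|d-\hat d|\le t/64$, $|\hat z-z|\le\eta$, and $\theta=\theta(\hat d)$.*

*(a) If $g(z,d)\ge t$, then $g(\hat z,\hat d)\ge t/2$ and $\hat z>\theta$.*

*(b) If $g(\hat z,\hat d)\ge t/2$, then $g(z,d)\ge t/4$.*

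*(c) If $z\ge\theta-\eta$, then $\min(1,q(z)/\eta)\lesssim B(z,d)/t^2$.*

*(d) If $z\le\theta+\eta$, which is possible only for LR, then $1-q(z)\lesssim B(z,d)/t^2$.*

**Proof.** The assumptions give $\frac{15}{16}|\hat d|\le|d|\le\frac{17}{16}|\hat d|$ and $|d|\ge t/5$.

For L2 loss, $|g(\hat z,\hat d)-g(z,d)|\le6t/64$, which proves (a) and (b). Part (c) is trivial if $z\ge1$. Otherwise, let $r=1-z>0$. Then $B=d^2$ if $d\le r$, and $B=2rd-r^2\ge rd$ if $d>r$. Hence $B\ge(t/5)\min(r,t/5)$, and (c) follows from $q(z)/\eta=128r/t$.

For LR, we have $\xi''=q(1-q)$ and $|\xi'''|\le\xi''$, the property exploited in [1]. Shifting the argument by $h$ therefore changes $\xi''$ by a factor of at most $e^{|h|}$. Because $g$ is the integral of $\xi''$ between $z$ and $z+d$, replacing $z$ by $\hat z$ changes $g$ by a factor of at most $e^{1/4}$. Replacing $d$ by $\hat d$ changes it by at most $t/256$. These facts give (b) and the first claim of (a).

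Put $\rho=\min(1,|\hat d|)\ge t/4$ and $\tau=\log(t/\rho)\le\log4$, so that $\theta=\tau-1-\hat d_+$. From $\xi''(x)\le e^x$,

$$g(z,d)\le e^{z+d_+}\min(1,|d|).$$

Thus $g(z,d)\ge t$ implies $z\ge\tau-\log\frac{17}{16}-\hat d_+-\frac1{64}>\theta+\eta$, which completes (a).

Next, let $x$ be any point of the segment between $z$ and $z+d$. The value $B(z,d)$ is the integral of $|z+d-y|\,\xi''(y)$ over this segment. Restricting it to a subinterval of length $\min(1,|d|)$ that contains $x$ gives

$$\frac{B(z,d)}{t^2}\ge\frac{\min(1,|d|)^2\,\xi''(x)}{2e\,t^2}\gtrsim\frac\rho t\,\xi''(x).\tag{6}$$

In case (d) we have $z<1$, so $1-q(z)\lesssim\xi''(z)$. Apply (6) with $x=z$.

In case (c) we have $z+d_+\ge\tau-2$, so $x=\max(z,\tau-2)$ lies in the segment. Because $\tau-2<0$, we have $q(x)\ge q(z)/2$ and $1-q(x)\ge e^{\tau-2}/2$. Hence $\xi''(x)\gtrsim(t/\rho)q(z)$, and (6) gives (c). ∎

### I.2 Approximation by Integer Vectors

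Write $Ak\equiv\sum_ik_ia_i$. The first part of the next lemma is the perceptron argument used for covering numbers in [20]. The second is a form of Maurey's sampling argument [7].

**Lemma 2**

1. *For any $u\in R^n$ and $h>0$, there is $k\in Z^l$ with $\|k\|_1\le\|u\|^2/h^2$ and $|a_i^T(u-hAk)|\le h$ for all $i$.*
2. *For any $x\in R^l$, there is $k\in Z^l$ with $\|k-x\|_\infty\le1$ and*
$$\#\{i:k_i\ne0\}+\|A(x-k)\|^2\le2\sum_i\min(1,|x_i|).$$

**Proof.** For part 1, start from $r=u$. While some $|a_i^Tr|>h$, subtract $h\operatorname{sign}(a_i^Tr)a_i$ from $r$. Each step reduces $\|r\|^2$ by at least $h^2$.

For part 2, round each $x_i$ independently and without bias to an adjacent integer. Both $P(k_i\ne0)$ and $\operatorname{Var}(k_i)$ are at most $\min(1,|x_i|)$. The inequality therefore holds in expectation, and so for some outcome. ∎

Define $\operatorname{len}(k)\equiv\sum_{i:k_i\ne0}\log(8lk_i^2)$. Then

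$$\operatorname{len}(k)\le\|k\|_1\log(8l),\qquad\sum_{k\in Z^l}e^{-\operatorname{len}(k)}=\Big(1+\frac{\pi^2}{24l}\Big)^l\le2.\tag{7}$$

### I.3 Surrogate Problems

A *description* is a tuple $\omega=(k^1,k^2,k^3,k^4)$ of vectors in $Z^l$. Its length $\operatorname{len}(\omega)$ is the sum of their lengths. It determines

$$\hat d_i=\tfrac t{64}a_i^TAk^1,\qquad I=\{i:|\hat d_i|\ge t/4\},\qquad\theta_i=\theta(\hat d_i)\ \ (i\in I),$$

$$U=\{i:k_i^2\ne0\},\qquad c_i=\eta\,a_i^TAk^4.$$

None of these depends on the training set. For any $S\subseteq\{1,\dots,l\}$, let $\tilde w$ be the unique minimizer of

$$f_{S\setminus I}(x)-\eta(Ak^3)^Tx+C\sum_{i\in(S\cap I)\setminus U}\max(0,\theta_i-c_i-a_i^Tx).\tag{8}$$

For L2 loss the last sum is zero. With $\hat z_i=a_i^T\tilde w+c_i$, define

$$F_\omega(S)\equiv\{i\in I\setminus U:\hat z_i>\theta_i\},\qquad N_\omega(S)\equiv\{i\in F_\omega(S):g(\hat z_i,\hat d_i)\ge t/2\}.$$

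The next lemma uses the principle behind stable compression schemes [3]: inactive instances do not affect the solution.

**Lemma 3** *For each fixed $\omega$ and for $S$ as in Theorem 1,*
$$E\big[2^{|N_\omega(S)|}\,1\{N_\omega(S)\cap S=\emptyset\}\big]\le l+1.$$

**Proof.** Suppose $S'$ agrees with $S$ outside $F_\omega(S)$. The two functions (8) then differ only by hinge terms that vanish near $\tilde w$. By convexity they have the same minimizer, so $F_\omega$ and $N_\omega$ are also the same. Consequently, the subsets of $\{1,\dots,l\}$ are partitioned into classes. Within each class, $F_\omega$ and $N_\omega$ are constant, membership outside $F_\omega$ is fixed, and membership inside $F_\omega$ is arbitrary.

First let each index belong to $S$ independently with probability $s/l\ge1/2$. Conditional on a class, $S$ misses $N_\omega$ with probability at most $2^{-|N_\omega|}$. The expectation is therefore at most one.

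The event $|S|=s$ has probability at least $1/(l+1)$, because $s$ is a mode of the binomial distribution. Conditioning on it gives the uniform distribution and proves the lemma. ∎

### I.4 Finding a Short Description

**Lemma 4** *For every $S$ and $v$, let $Q=\kappa\operatorname{gap}_S(v)/t^2$. There is a description $\omega$ with $\operatorname{len}(\omega)\lesssim\Lambda Q$ such that $N_\omega(S)$ is disjoint from $S$ and contains the set in (1).*

**Proof.** Put $w=w_S$, $z_i=a_i^Tw$, $d_i=a_i^T(v-w)$, and $B_i=B(z_i,d_i)$. From $\nabla f_S(w)=0$,

$$\operatorname{gap}_S(v)=\frac12\|v-w\|^2+C\sum_{i\in S}B_i.\tag{9}$$

*Step 1.* Apply part 1 of Lemma 2 to $v-w$ with $h=t/64$. We obtain $k^1$ with $\|k^1\|_1\lesssim Q$ and $|\hat d_i-d_i|\le t/64$ for all $i$. This fixes $I$ and the $\theta_i$.

*Step 2.* Let $k^2$ be the indicator vector of

$$U=\{i\in S\cap I:\ g(z_i,d_i)\ge t/4\ \text{ or }\ |z_i-\theta_i|\le\eta\}.$$

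Define $O=\{i\in(S\cap I)\setminus U:z_i<\theta_i\}$ and

$$b_i=\begin{cases}Cq(z_i)-C&i\in O,\\ Cq(z_i)&i\in(S\cap I)\setminus O,\\ 0&\text{otherwise.}\end{cases}$$

Every $i\in U$ satisfies $1\lesssim B_i/t^2$. This follows from (5) under the first condition defining $U$, and from adding parts (c) and (d) of Lemma 1 under the second. Every other $i\in S\cap I$ satisfies $\min(1,|b_i|/\eta)\lesssim(1+C)B_i/t^2$, by (d) if $i\in O$ and by (c) otherwise. Therefore, by (9),

$$|U|+\sum_i\min(1,|b_i|/\eta)\lesssim\frac{1+C}{t^2}\sum_{i\in S}B_i\le Q.$$

*Step 3.* Apply part 2 of Lemma 2 to $b/\eta$. We obtain $k^3$ with $\lesssim Q$ nonzero entries and

$$\|Ab-\eta Ak^3\|^2\lesssim\eta^2Q.$$

Because $f_S(w)\le f_S(0)\le Cl$, we have $q(z_i)\le2\sqrt l$ for $i\in S$. Hence $\|k^3\|_\infty\lesssim M^2$ and $\operatorname{len}(k^3)\lesssim\Lambda Q$.

*Step 4.* The optimality condition of $w$ can be written as

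$$\nabla f_{S\setminus I}(w)=Ab+C\sum_{i\in O}a_i.$$

Define $x^*$ by

$$\nabla f_{S\setminus I}(x^*)=\eta Ak^3+C\sum_{i\in O}a_i.\tag{10}$$

Since $f_{S\setminus I}$ is 1-strongly convex, $x^*$ exists and $\|w-x^*\|^2\le\|Ab-\eta Ak^3\|^2\lesssim\eta^2Q$. Apply part 1 of Lemma 2 to $w-x^*$ with $h=\eta$. We obtain $k^4$ with $\|k^4\|_1\lesssim Q$ and

$$|a_i^Tx^*+c_i-z_i|\le\eta,\quad\forall i.\tag{11}$$

By (7), the four steps give $\operatorname{len}(\omega)\lesssim\Lambda Q$.

*Step 5.* For $i\in(S\cap I)\setminus U$, we have $|z_i-\theta_i|>\eta$. By (11), $a_i^Tx^*+c_i$ is strictly below $\theta_i$ if $i\in O$ and strictly above it otherwise. Thus (10) is the optimality condition of (8). It follows that $\tilde w=x^*$ and $|\hat z_i-z_i|\le\eta$ for all $i$.

If $i\in N_\omega(S)\cap S$, Lemma 1(b) gives $g(z_i,d_i)\ge t/4$. Then $i\in U$, contrary to the definition of $N_\omega(S)$.

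Finally, suppose $i\notin S$ and $g(z_i,d_i)\ge t$. By (5), $|d_i|\ge t/2$, so $i\in I$. Also $i\notin U$, because $U\subseteq S$. Lemma 1(a) gives $i\in N_\omega(S)$. ∎

### I.5 Completing the Proof

Define

$$Y_t\equiv\sum_\omega e^{-\operatorname{len}(\omega)}\,2^{|N_\omega(S)|}\,1\{N_\omega(S)\cap S=\emptyset\}.$$

By (7) and Lemma 3, $EY_t\le16(l+1)$. There are $\lesssim\Lambda$ powers of two in $[1/(2M),M]$. By Markov's inequality, with probability at least $1-\delta$, we have $\log Y_t\lesssim\log(M/\delta)$ for all of them.

On this event, take any $v$ and any such $t$. With $\omega$ from Lemma 4, the left side of (1) is at most

$$|N_\omega(S)|\le\frac{\operatorname{len}(\omega)+\log Y_t}{\log2}\lesssim\Lambda Q+\log(M/\delta).$$

If the left side of (1) is nonzero, then $\|v-w_S\|\ge t/2$ by (5), so $Q\ge1/8$ by (9). The bound is therefore $\lesssim Q\log(M/\delta)$. For a general $t\in[1/M,M]$, use the largest power of two not exceeding $t$. ∎

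## II. PROOFS OF THEOREMS 2 AND 3

**Theorem 2.** Let $g_i=|q(a_i^Tv)-q(a_i^Tw_S)|$. The score of instance $i$ changes by at most $G\min(1,g_i)$, and

$$\sum_{i\notin S}\min(1,g_i)^2\le\frac{l-s}{M^2}+\int_{1/M}^1 2t\,\#\{i\notin S:g_i\ge t\}\,dt.$$

Inserting (1) proves part 1.

For part 2, draw $s$ new instances and list all $2s$ instances in a uniformly random order. Conditional on this list, the positions of the training instances form a uniform subset of size $s$. Theorem 1 thus applies with $M'=2s(2+C)\le2M$ in place of $M$. Use part 1 with $\delta=1/M'$, divide by $s$, and take expectations. The exceptional event contributes at most $1/M'\le1/s$. ∎

**Theorem 3.** By Jensen's inequality,

$$(\widetilde{\mathrm{CV}}-\mathrm{CV})^2\le\frac1l\sum_k\sum_{i\in V_k}\big(\phi(a_i^Tv_k)-\phi(a_i^Tw_{S_k})\big)^2.$$

For part 1, apply part 1 of Theorem 2 to each fold with failure probability $\delta/K$, and note that $K\le M$. For part 2, apply (2) to each term with $s=l-m\ge l/2$. ∎

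## III. PROOFS OF THEOREMS 4 AND 5

**Theorem 4.** Let $w=w_{[s]}$ and $w'=w_{[s+m]}$, with margins $z_i=a_i^Tw$ and $z_i'=a_i^Tw'$. By convexity and the optimality of $w'$,

$$\operatorname{gap}_{[s]}(w')\le\nabla f_{[s]}(w')^T(w'-w)=C\sum_{i=s+1}^{s+m}q(z_i')(z_i'-z_i).$$

In view of (2) and $\kappa C=1+C$, it suffices to show that, for $s<i\le s+m$,

$$E\,q(z_i')(z_i'-z_i)\lesssim\Lambda\sqrt{1+C}.\tag{12}$$

Comparison with the zero vector shows that $\|w\|^2\le2Cs$ and that both models have average training loss at most one.

For LR, convexity gives $q(z_i')(z_i'-z_i)\le\xi(z_i)$. For a 1-Lipschitz loss, the expected maximum of test loss minus average training loss over a ball of radius $r$ is at most $2r/\sqrt s$ [16, Lemmas 26.2, 26.9 and 26.10]. Since $a_i$ is independent of $w$, we get $E\xi(z_i)\le1+2\sqrt{2C}$, which proves (12).

For L2 loss, put $r=(1-z_i)_+$ and $r'=(1-z_i')_+$. Then $q(z_i')(z_i'-z_i)\le2rr'$, and $Er'^2\le1$ by exchangeability. To bound $Er^2$, apply Theorem 1 to $2s$ instances as in Section II, with $v=0$ and $\delta=M'^{-2}$. Because $\operatorname{gap}_{[s]}(0)\le Cs$ and $q(0)=2$,

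$$P(2|r-1|\ge t)\lesssim\frac{(1+C)\Lambda}{t^2}+\frac1{M'^2},\qquad1\le t\le M'.$$

Also, $2|r-1|\le2\|w\|\le M'$. Integration gives $Er^2\lesssim(1+C)\Lambda^2$, and the Cauchy–Schwarz inequality proves (12). ∎

**Theorem 5.** We use the classical covariance argument of [6, 8, 15]. The claim is trivial for $K\le3$, so let $K\ge4$. Define

$$e_k=\frac1m\sum_{i\in V_k}\phi(a_i^Tw_{S_k})-R(w_{S_k}).$$

Then $Ee_k^2\le1/(4m)$. Define $e_1'$ and $e_2'$ in the same way, but with the model trained without both $V_1$ and $V_2$.

Conditional on the data outside $V_2$, the variable $e_1'$ is fixed, while $e_2$ and $e_2'$ have mean zero. With the symmetric statement, we get $Ee_1'e_2=Ee_1e_2'=Ee_1'e_2'=0$. Hence

$$Ee_1e_2=E(e_1-e_1')(e_2-e_2')\le E(e_1-e_1')^2\le\frac{D(l-2m,m)}m.$$

The last step holds because $e_1-e_1'$ is an average of $m$ conditionally independent centered terms. Further, Jensen's inequality gives $E(R(w_{S_k})-R(w_{[l]}))^2\le D(l-m,m)$. Therefore,

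$$E\big(\mathrm{CV}-R(w_{[l]})\big)^2\le\frac1{2l}+\frac{2D(l-2m,m)}m+2D(l-m,m).\tag{13}$$

Because $l-2m\ge l/2$, Theorem 4 gives the first claim.

For the averaged claim, let $f_s^*=\min f_{[s]}$. Since losses are nonnegative,

$$\operatorname{gap}_{[s]}(w_{[s+1]})\le f_{s+1}^*-f_s^*.$$

These gaps sum over $s<2L$ to at most $f_{2L}^*\le2CL$. Insert (2) into (13) with $m=1$ and average over $l$. ∎

## IV. PROOF OF THEOREM 7

Let $p=1/(8\log l)$. Give probability $1-p$ to $a_0=(2p,0)$ and probability $p/2$ to each of $a_\pm=(-1/2,\pm1/2)$. Let $N_\pm$ be the counts of $a_\pm$, and put $N=N_++N_-$. Consider the event

$$N_+=N_-,\qquad|N-pl|\le\sqrt l.$$

The count $N$ is even with probability at least $1/2$, and the second condition fails with probability at most $p$. Given an even $N$, a tie has probability $\gtrsim1/\sqrt l$. The event thus has probability $\gtrsim1/\sqrt l$. On it, symmetry gives a full-data solution of the form $w=(w_1,0)$.

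For the full problem, and also after removing one copy of $a_\pm$, the first coordinate $x$ of the solution satisfies

$$x\ge2p(l-N)\,q(2px)-N/2.$$

If $x\le1/(2p)$, the right side is at least $pl\,(2q(1)-1/2-o(1))\ge0.03\,pl$, which is impossible for large $l$. Hence $x>4\log l$.

Remove one copy of $a_+$, and let $w'$ be the new solution. At $(w_1',-1/4)$, both $a_\pm$ have $q=1-O(l^{-2})$. The partial derivative of the new objective in the second coordinate is therefore $-1/4+1/2+O(1/l)>0$, so $w_2'<-1/4$.

For any removed instance, with margins $z$ before and $z'$ after its removal, strong convexity gives

$$\|w-w'\|^2\le q(z)(z-z').$$

Thus $z'\le z$ always. For $a_+$, and symmetrically for $a_-$, we get $z-z'\ge1/16$. Since their margins are negative, their losses rise by at least $1/32$. The LOO score therefore exceeds the average training loss by at least $N/(32l)\gtrsim p$.

Finally, the total training loss is at most $l$, so $Nw_1/2\le l$ and all three losses at $w$ are $O(1/p)$. The losses of $a_+$ and $a_-$ are equal, so the average training loss differs from $R(w)$ by $O(|N/l-p|/p)=o(p)$. Hence LOO has error $\gtrsim p$ with probability $\gtrsim1/\sqrt l$, which proves the theorem. ∎
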